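# QUADRATIC GROWTH AND DYADIC EXPANSIONS OF OPTIMAL SOLUTIONS TO MINIMAX AND CONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how minimizers of a maximum of finitely many smooth functions on $\mathbb R^n$ move with a scalar parameter $t\downarrow0$ when full stability is weakened to quadratic growth, uniform in $t$, and no nondegeneracy is assumed. For analytic data, some path of minimizers is a convergent power series in $t^{1/2^g}$, where $g$ exceeds neither $n$ nor the dimension of the set of Lagrange multipliers. For $\mathcal C^4$ data and unique minimizers, the path equals $(t^{1/2},t^{3/4},\dots,t^{1-2^{-g}},0,\dots,0)+O(t)$ in suitable affine coordinates. The bounds on $g$ are attained. In the analytic case we describe exactly the functions that occur, in some dimension, as coordinates of unique minimizers and as optimal values. Uniform growth of any order greater than two allows arbitrary denominators. Applications are given to programs with polyhedral constraints under the Robinson constraint qualification and to moving sets with a uniform error bound of exponent $1/2$.

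## 1 Introduction

Full stability, a notion due to Levy, Poliquin and Rockafellar [11], requires a local minimizer to respond in a Lipschitzian way both to a basic parameter and to linear (tilt) perturbations of the cost. Mordukhovich and Sarabi [13] observed that nothing changes if the solution map is only required to be Lipschitz-like. Under nondegeneracy, they also characterized full stability in minimax problems and proved the directional differentiability of projections onto moving sets given by cone reducible constraints. The relaxations of full stability studied in [5, 12] weaken the dependence on the basic parameter but keep the Lipschitzian dependence on the tilt.

Here we go one step below the Lipschitz-like property and require only *calmness* with respect to the tilt, uniformly in the basic parameter. For unique minimizers this is the same as quadratic growth with a constant independent of the parameter. Directional differentiability is then lost, and we ask: *along which curves can the minimizers move?*

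Classical perturbation theory describes the first term of such a curve. Under suitable qualification and second-order conditions this term has order $t$ or $t^{1/2}$; see Gauvin and Janin [9], Bonnans and Shapiro [6, Chapter 4], and, for nonisolated solutions, Shapiro [15]. Under stronger assumptions, first and second directional derivatives exist even with nonunique multipliers [10, 14, 19]. For analytic data, Puiseux's theorem supplies a complete expansion in powers of $t^{1/N}$ for some $N$; see [2], and [3, 4] for recent work on central paths. The function $|x^N-t|$ shows that $N$ is arbitrary in general. We know of no earlier result in which a growth condition restricts the denominators in the whole expansion.

We prove that uniform quadratic growth restricts them severely. For analytic minimax problems there is a path of minimizers in whose expansion the common denominator of the exponents can only *double*. The coefficients at which it doubles are *linearly independent*, and each doubling uses up one dimension of the multiplier set. Hence $N$ divides $2^n$, whatever the number and the degrees of the functions. A truncated version holds for $\mathcal C^k$ data. When $k\ge4$ and the minimizer is unique, one of its coordinates may move like $t^{1/2}$, $t^{3/4}$ or $t^{7/8}$, but never like $t^{2/3}$ or $t^{5/8}$.

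The main device is to multiply by a positive number all the terms of a Puiseux series whose exponents lie in one coset. Unlike conjugation by roots of unity, this operation preserves inequalities, and so it turns a minimizer into a competitor. The notion of characteristic exponents and the term-by-term construction of a branch are borrowed from the theory of plane curves [17]. Powers of two are familiar from error bounds for convex quadratic and linear matrix inequalities [16, 18], where they come from the special form of the data. Our extremal example is modeled on the chains of squares used there.

Section 2 sets up the problem and collects the tools. Section 3 contains the key result on characteristic exponents, and Section 4 derives the expansions from it. Section 5 shows which expansions occur and why the assumptions are needed. Section 6 treats constrained problems and moving sets. All asymptotic symbols refer to $t\downarrow0$, and $\mathbb B$ is the closed Euclidean unit ball.

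## 2 Uniform Quadratic Growth and Tools of Puiseux Series

Given $\bar x\in\mathbb R^n$ and $\gamma>0$, consider the *minimax problem*

$$\text{minimize }\ \psi(x,t)-\langle v,x\rangle\ \text{ over }\ x\in\mathbb B_\gamma(\bar x),\qquad \psi:=\max\{\varphi_1,\dots,\varphi_m\},\tag{2.1}$$

where the functions $\varphi_i$ are at least $\mathcal C^2$-smooth on an open set containing $\mathbb B_\gamma(\bar x)\times\{0\}$. A vector parameter $w$ is covered by substituting a curve $w=w(t)$. Denote the solution set of (2.1) by $M_\gamma(t,v)$. Put $S(t):=M_\gamma(t,0)$, and let $V(t)$ be the optimal value for $v=0$.

**Definition 2.1 (uniform quadratic growth).** *Problem (2.1) has* UNIFORM QUADRATIC GROWTH *at $\bar x$ if $\bar x\in S(0)$ and there are $\sigma,\delta>0$ and a neighborhood $U\subset\mathbb B_\gamma(\bar x)$ of $\bar x$ such that*

$$\psi(x,t)\ge V(t)+\sigma\operatorname{dist}^2(x;S(t))\quad\text{for all }x\in U,\ t\in[0,\delta].\tag{2.2}$$

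Growth is required only at minimizers of the untilted problems, and these need not be isolated. The following standard argument shows that full stability implies (2.2).

**Proposition 2.2 (growth and calmness).** *Let $S(t)=\{x(t)\}$ for small $t\ge0$, with $x(0)=\bar x$. Then uniform quadratic growth holds if and only if there are $\kappa,\delta>0$ such that*

$$M_\gamma(t,v)\subset x(t)+\kappa\|v\|\mathbb B\quad\text{whenever }t\in[0,\delta],\ \|v\|\le\delta.\tag{2.3}$$

**Proof.** Assume (2.2). By compactness, $M_\gamma(t,v)\subset U$ for small $(t,v)$. Each $x\in M_\gamma(t,v)$ then satisfies $\sigma\|x-x(t)\|^2\le\psi(x,t)-V(t)\le\langle v,x-x(t)\rangle$, which gives (2.3).

Conversely, given $x\in\mathbb B_\gamma(\bar x)$, put $v:=\eta(x-x(t))$ with $\eta:=\min\{1/(2\kappa),\delta/(2\gamma)\}$ and pick $x_v\in M_\gamma(t,v)$. Then

$$\psi(x,t)\ge\psi(x_v,t)+\langle v,x-x_v\rangle\ge V(t)+\langle v,x-x(t)\rangle-\kappa\|v\|^2\ge V(t)+\tfrac\eta2\|x-x(t)\|^2.\qquad\triangle$$

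Let $\mathcal M$ be the unit simplex in $\mathbb R^m$. The set of *Lagrange multipliers* at $\bar x$ is

$$\Lambda:=\Big\{\lambda\in\mathcal M\ \Big|\ \sum_i\lambda_i\nabla_x\varphi_i(\bar x,0)=0,\ \ \lambda_i=0\text{ if }\varphi_i(\bar x,0)<\psi(\bar x,0)\Big\},$$

and it is nonempty if $\bar x\in S(0)$. Define

$$H_i:=\nabla^2_{xx}\varphi_i(\bar x,0),\qquad H(\lambda):=\sum_i\lambda_iH_i,\qquad\mathcal H:=\{H(\lambda)\mid\lambda\in\Lambda\}.\tag{2.4}$$

The dimension of a convex set is that of its affine hull, and so $\dim\mathcal H\le\dim\Lambda$. The nondegeneracy condition of [13, Theorem 6.2] implies that $\dim\Lambda=0$.

A *Puiseux series* is a germ $h(t)=\sum_\beta c_\beta t^\beta$ that converges for small $t>0$, where $\beta$ runs through a subset of some $N^{-1}\mathbb Z$ that is bounded below. Its *exponents* are the $\beta$ with $c_\beta\ne0$. The least of them is $\operatorname{ord}h$, with $\operatorname{ord}0:=\infty$. Inequalities between series are understood for small $t>0$, so the sign of a series is that of its leading coefficient.

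An *arc* is an $\mathbb R^n$-valued Puiseux series with nonnegative exponents. If the exponents of an arc $a$ lie in a group $G\supset\mathbb Z$ and $f$ is analytic around $(a(0),0)$, then the exponents of $f(a(t),t)$ lie in $G$ as well.

For $D\subset\mathbb Q$ put $[h]_D:=\sum_{\beta\in D}c_\beta t^\beta$. The following rules are immediate.

**(R1)** We have $\operatorname{ord}[h]_D\ge\operatorname{ord}h$, and hence $[h]_D=O(|h|)$. If $h=O(t^\beta)$ and $\beta\notin D$, then $[h]_D=o(t^\beta)$.

**(R2)** If $D$ is a coset of a group $G$ and the exponents of $b$ lie in $G$, then $[bh]_D=b[h]_D$.

**(R3)** Let $h\ge0$, and let $\tilde h$ be obtained by multiplying each coefficient of $h$ by a positive number taken from a finite set. Then $\tilde h\ge0$ and $h=O(\tilde h)$.

We also use two published results.

**(F1)** Sets defined by first-order formulas from polynomials and from analytic functions restricted to compact boxes are globally subanalytic. A nonempty-valued mapping with globally subanalytic graph has a globally subanalytic selection. A bounded globally subanalytic function on $(0,\delta)$ is a Puiseux series near $0$. See [7, 8].

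**(F2)** (Artin [1, Theorem 1.2].) Suppose that a finite system of equations in $(x,s)$, analytic around the origin, has a formal power series solution $x=\hat x(s)$ with $\hat x(0)=0$. Then it has convergent solutions that agree with $\hat x$ to any prescribed order.

Given an arc $x(t)=\sum c_\beta t^\beta$, put $G_0:=\mathbb Z$. Inductively, let $\alpha_j$ be the least exponent of $x$ outside $G_{j-1}$, and put $G_j:=G_{j-1}+\mathbb Z\alpha_j$. This produces finitely many *characteristic exponents* $\alpha_1<\alpha_2<\cdots$. We write

$$y_j:=c_{\alpha_j},\qquad a_j(t):=\sum_{\beta<\alpha_j}c_\beta t^\beta .$$

The exponents of the truncation $a_j$ lie in $G_{j-1}$.

**Definition 2.3 (dyadic arcs).** *An arc is* DYADIC OF DEPTH $g$ *if it has exactly $g$ characteristic exponents, $G_j=2^{-j}\mathbb Z$ for all $j\le g$, and the vectors $y_1,\dots,y_g$ are linearly independent.*

Such an arc is a power series in $t^{1/2^g}$. The following set describes its possible exponents:

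$$E:=\Big\{0,\tfrac12,\tfrac34,\tfrac78,\dots\Big\}\cup\Big\{\frac p{2^j}\ \Big|\ p,j\in\mathbb Z,\ j\ge0,\ p\ge2^j\Big\}.$$

**Lemma 2.4 (exponents of dyadic arcs).** *For a dyadic arc we have $\alpha_j\ge1-2^{-j}$, and all its exponents belong to $E$. Its exponents in $(0,1)$ are exactly $\alpha_j=1-2^{-j}$, $j=1,\dots,g'$, for some $g'\in\{0,\dots,g\}$.*

**Proof.** The number $\alpha_j$ is an odd multiple of $2^{-j}$. Hence $\alpha_j\ge\alpha_{j-1}+2^{-j}$ with $\alpha_0:=0$, which gives the first claim. An exponent $\beta\in(0,1)$ is an odd multiple of $2^{-j}$ for some $1\le j\le g$, and thus $1-2^{-j}\le\alpha_j\le\beta\le1-2^{-j}$. The same argument applies to the exponents $\alpha_1,\dots,\alpha_{j-1}$. $\triangle$

## 3 Characteristic Exponents of Optimal Arcs

In this section $f_1,\dots,f_m$ are analytic around $(0,0)\in\mathbb R^n\times\mathbb R$ and $F:=\max_if_i$. The objects $\Lambda$, $H_i$, and $\mathcal H$ are those of Section 2 for these functions and $\bar x=0$. Fix an arc $x$ with $x(0)=0$, and define its value and its slacks by

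$$\mu(t):=F(x(t),t),\qquad r_i(t):=\mu(t)-f_i(x(t),t)\ge0 .$$

These are Puiseux series, since $\mu$ coincides for small $t$ with one of the series $f_i(x(t),t)$. Remainders in identities between Puiseux series are again Puiseux series, so (R1) applies to them.

**Lemma 3.1 (rescaling a coset).** *Let $x=a+u$, where the exponents of the arc $a$ lie in a group $G$ with $\mathbb Z\subset G\subset\mathbb Q$, and $u=O(t^\alpha)$ with $\alpha>0$. Suppose that $F(x'(t),t)\ge\mu(t)-O(t^{2\alpha})$ for each arc $x'=a+O(t^\alpha)$. Then $[\mu]_D=O(t^{2\alpha})$ for every coset $D\ne G$ of $G$.*

**Proof.** The exponents of $b_i:=f_i(a,t)$ and $A_i:=\nabla_xf_i(a,t)$ lie in $G$. Taylor's formula gives $\mu-r_i=b_i+\langle A_i,u\rangle+O(t^{2\alpha})$. By (R1) and (R2),

$$\langle A_i,[u]_D\rangle=[\mu]_D-[r_i]_D+O(t^{2\alpha}).$$

Using Taylor's formula again and then (R3), we get for every $i$ that

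$$f_i\big(x\pm\tfrac12[u]_D,t\big)=\mu\pm\tfrac12[\mu]_D-\big(r_i\pm\tfrac12[r_i]_D\big)+O(t^{2\alpha})\le\mu\pm\tfrac12[\mu]_D+O(t^{2\alpha}).$$

Taking the maximum over $i$ yields $\pm[\mu]_D\ge-O(t^{2\alpha})$. $\triangle$

For a characteristic exponent $\alpha_j$ of $x$, consider the second-order quotients

$$\Delta_t(y):=t^{-2\alpha_j}\big(F(a_j(t)+t^{\alpha_j}y,\,t)-\mu(t)\big),\qquad y\in\mathbb R^n .$$

We call $\alpha_j$ *essential* if the following two conditions hold.

**(A)** $\liminf_{t\downarrow0}\min_{\|y\|\le\rho}\Delta_t(y)\ge0$ for every $\rho>0$.

**(B)** There is $c>0$ such that $\Delta_t(y)\ge c$ for all $\|y\|\le c$ and all small $t>0$.

Thus, at the scale $t^{\alpha_j}$, the arc $x$ is optimal while its truncation $a_j$ is not.

**Theorem 3.2 (structure of essential exponents).** *Suppose that the first $g\ge1$ characteristic exponents of $x$ are essential. Then:*

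**(i)** *$G_j=2^{-j}\mathbb Z$ and $[\mu]_{\alpha_j+G_{j-1}}=o(t^{2\alpha_j})$ for $j=1,\dots,g$.*

**(ii)** *The vectors $y_1,\dots,y_g$ are linearly independent, and $g\le\dim\mathcal H$.*

**Proof.** In Steps 1 and 2 we fix $j$ and write $\alpha,y,a,G$ for $\alpha_j,y_j,a_j,G_{j-1}$. Put

$$u:=x-a,\quad b_i:=f_i(a,t),\quad A_i:=\nabla_xf_i(a,t),\quad q_i:=\tfrac12\langle H_iy,y\rangle,\quad P:=[\,\cdot\,]_{\alpha+G}.$$

Take $c$ from (B), and fix $s_0\in(0,1)$ with $s_0\|y\|\le c/3$.

*Step 1: the denominator doubles.* For any arc $u'=st^\alpha y+o(t^\alpha)$, Taylor's formula reads

$$f_i(a+u',t)=b_i+\langle A_i,u'\rangle+s^2q_it^{2\alpha}+o(t^{2\alpha}).\tag{3.1}$$

In particular,

$$\mu-r_i=b_i+\langle A_i,u\rangle+q_it^{2\alpha}+o(t^{2\alpha}).\tag{3.2}$$

Since $\alpha\notin G$, the coset $\alpha+G$ contains neither $0$ nor $2\alpha$. Condition (A), Lemma 3.1, and (R1) give $P\mu=o(t^{2\alpha})$, which is the second claim in (i). Applying $P$ to (3.2) now yields

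$$\langle A_i,Pu\rangle=-Pr_i+o(t^{2\alpha}).\tag{3.3}$$

For $s>0$ define $x_s:=x+(s-1)Pu$ and $r_i^s:=r_i+(s-1)Pr_i$. Then $x_s=a+st^\alpha y+o(t^\alpha)$, and (3.1)–(3.3) give

$$f_i(x_s,t)=\mu-r_i^s+(s^2-1)q_it^{2\alpha}+o(t^{2\alpha}).\tag{3.4}$$

Suppose that $2\alpha\notin G$. Then the cosets $G$, $\alpha+G$, and $2\alpha+G$ are distinct. For $P':=[\,\cdot\,]_{2\alpha+G}$ we have $P'u=o(t^\alpha)$, and (3.2) yields

$$\langle A_i,P'u\rangle=P'\mu-P'r_i-q_it^{2\alpha}+o(t^{2\alpha}).$$

By (3.1) and (3.4), the arc $\tilde x_s:=x_s+(s^2-1)P'u$ therefore satisfies

$$f_i(\tilde x_s,t)=\mu+(s^2-1)P'\mu-\big(r_i+(s-1)Pr_i+(s^2-1)P'r_i\big)+o(t^{2\alpha}).$$

The series in large parentheses arises from $r_i$ by multiplying coefficients by $1$, $s$, or $s^2$. It is nonnegative by (R3), and so

$$F(\tilde x_s,t)\le\mu+(s^2-1)P'\mu+o(t^{2\alpha}).$$

For $s=2$, condition (A) gives $P'\mu\ge-o(t^{2\alpha})$. For $s=s_0$ we then obtain $F(\tilde x_{s_0},t)\le\mu+o(t^{2\alpha})$, which contradicts (B). Thus $2\alpha_j\in G_{j-1}$ for each $j$, and (i) follows by induction.

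*Step 2: each doubling produces two multipliers.* Choose $L>0$ such that, near the origin,

$$f_i(x'+z,t)\le f_i(x',t)+\langle\nabla_xf_i(x',t),z\rangle+L\|z\|^2\quad\text{for all }i.$$

Pick $\varepsilon\in(0,c/3]$ with $L\varepsilon^2\le c/2$. Let $s\in\{s_0,2\}$, and put $c_{s_0}:=c$ and $c_2:=0$. By (A) and (B), uniformly in $\|z\|\le\varepsilon t^\alpha$,

$$\max_{\lambda\in\mathcal M}\sum_i\lambda_i\big(f_i(x_s,t)+\langle\nabla_xf_i(x_s,t),z\rangle\big)\ge\mu+\big(c_s-\tfrac c2-o(1)\big)t^{2\alpha}.$$

The minimax theorem provides one $\lambda=\lambda(t)\in\mathcal M$ for which this lower bound holds for all such $z$. Minimizing over $z$ and substituting (3.4), we arrive at

$$\sum_i\lambda_ir_i^s+\varepsilon t^\alpha\Big\|\sum_i\lambda_i\nabla_xf_i(x_s,t)\Big\|\le\Big((s^2-1)\langle\lambda,q\rangle-c_s+\tfrac c2+o(1)\Big)t^{2\alpha}.\tag{3.5}$$

By (R3), all the terms on the left are nonnegative and $r_i=O(r_i^s)$. Since $x_s-x=O(t^\alpha)$, it follows that

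$$\lambda_i(t)r_i(t)=O(t^{2\alpha_j})\ \text{ for all }i,\qquad\sum_i\lambda_i(t)\nabla_xf_i(x(t),t)=O(t^{\alpha_j}).\tag{3.6}$$

Let $\Lambda_j$ be the set of all cluster points, as $t\downarrow0$, of functions $\lambda(t)\in\mathcal M$ satisfying (3.6). Passing to the limit in (3.6) shows that $\Lambda_j\subset\Lambda$.

Take cluster points $\lambda_j^-$ and $\lambda_j^+$ of the functions found for $s=s_0$ and $s=2$, respectively. The right-hand side of (3.5) is nonnegative, so $\langle\lambda_j^-,q\rangle\le-c/2$ and $\langle\lambda_j^+,q\rangle\ge-c/6$. Hence $\lambda_j^\pm\in\Lambda_j$ satisfy

$$\langle H(\lambda_j^-)y_j,y_j\rangle<\min\big\{0,\ \langle H(\lambda_j^+)y_j,y_j\rangle\big\}.\tag{3.7}$$

*Step 3: orthogonality between scales.* We claim that

$$\langle H(\bar\lambda)y_j,y_j\rangle=\langle H(\bar\lambda)y_j,y_l\rangle=0\quad\text{whenever }j<l\le g,\ \bar\lambda\in\Lambda_l.\tag{3.8}$$

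Restore the index $j$ in the notation $A_i^j$ and $P_j$, and put $e_j:=t^{-\alpha_j}P_j(x-a_j)$. This is an arc with $e_j(0)=y_j$, and (3.3) becomes

$$\langle A_i^j,e_j\rangle=-t^{-\alpha_j}P_jr_i+o(t^{\alpha_j}).\tag{3.9}$$

Let $\lambda(t)$ satisfy (3.6) with the index $l$ and have $\bar\lambda$ as a cluster point. We have $\nabla_xf_i(x,t)=A_i^j+t^{\alpha_j}H_iy_j+o(t^{\alpha_j})$ and $\alpha_l>\alpha_j$. Therefore

$$\sum_i\lambda_i(t)A_i^j=-t^{\alpha_j}H(\lambda(t))y_j+o(t^{\alpha_j}).$$

Consequently $\langle H(\bar\lambda)y_j,e(0)\rangle=0$ for every arc $e$ such that

$$\lambda_i(t)\langle A_i^j,e\rangle=o(t^{\alpha_j})\quad\text{for all }i.\tag{3.10}$$

The arc $e=e_j$ satisfies (3.10) by (3.9), because $\lambda_iP_jr_i=O(\lambda_ir_i)=O(t^{2\alpha_l})$. This proves that the first expression in (3.8) vanishes.

For the second one, put $Q:=[\,\cdot\,]_{G_{j-1}}$ and $e:=Qe_l$, so that $e(0)=y_l$. From (3.9) with the index $l$ and from $A_i^l-A_i^j=O(t^{\alpha_j})$ we get

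$$\langle A_i^j,e_l\rangle=-t^{-\alpha_l}P_lr_i+O(t^{\alpha_j}).$$

Apply $Q$ to this identity. The exponents of $A_i^j$ lie in $G_{j-1}$ while $\alpha_j\notin G_{j-1}$, so (R1) and (R2) give

$$\langle A_i^j,e\rangle=O(t^{-\alpha_l}r_i)+o(t^{\alpha_j}).$$

After multiplication by $\lambda_i(t)$, the first term on the right is $O(t^{\alpha_l})$. Thus (3.10) holds, and (3.8) is verified.

*Step 4: conclusion.* By (3.7) and (3.8), the vector $H(\lambda_l^-)y_l$ is orthogonal to $y_1,\dots,y_{l-1}$ but not to $y_l$. Hence $y_1,\dots,y_g$ are linearly independent.

The matrices $K_l:=H(\lambda_l^+)-H(\lambda_l^-)$ satisfy $\langle K_ly_j,y_j\rangle=0$ for $j<l$ and $\langle K_ly_l,y_l\rangle>0$. So $K_1,\dots,K_g$ are linearly independent elements of $\mathcal H-\mathcal H$, which shows that $g\le\dim\mathcal H$. $\triangle$

## 4 Expansions of Optimal Solutions to Minimax Problems

We can now prove the main result of the paper.

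**Theorem 4.1 (dyadic expansions under uniform quadratic growth).** *Let problem (2.1) have uniform quadratic growth at $\bar x$.*

**(i)** *If the functions $\varphi_i$ are $\mathcal C^k$-smooth with $k\ge2$, then there is a dyadic arc $a$ of depth $g\le\min\{n,\dim\mathcal H\}$, with $a(0)=\bar x$ and all exponents less than $k/4$, such that*

$$\operatorname{dist}(a(t);S(t))=O(t^{k/4}),\qquad V(t)=V(0)+t\,\xi(t)+O(t^{k/2}).$$

**(ii)** *If the functions $\varphi_i$ are analytic, then there is a dyadic arc $x$ of depth $g\le\min\{n,\dim\mathcal H\}$, with $x(0)=\bar x$, such that for all small $t\ge0$*

$$x(t)\in S(t),\qquad V(t)=V(0)+t\,\xi(t).$$

*In both cases $\xi$ is a Puiseux series with exponents in $E\cap2^{-g}\mathbb Z$.*

**Proof.** Assume that $\bar x=0$. Since $\psi(x,t)-\psi(x,0)=O(t)$ uniformly on $\gamma\mathbb B$, we have $\psi(0,t)-V(t)=O(t)$. By (2.2) there is $R>0$ with $\operatorname{dist}(0;S(t))\le R\sqrt t$ for small $t$. Put $X(t):=4R\sqrt t\,\mathbb B$.

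*Step 1: a subanalytic model.* In case (i), let $f_i$ be the Taylor polynomial of $\varphi_i$ of degree $k$ at $(0,0)$, and put $\nu:=k/4$. In case (ii), put $f_i:=\varphi_i$ and $\nu:=\infty$, with the convention $t^\infty:=0$. The sets $\Lambda$ and $\mathcal H$ are unchanged. For $F:=\max_if_i$ and every $\rho>0$ we have

$$F(x,t)-\psi(x,t)=O(t^{2\nu})\quad\text{uniformly in }\|x\|\le\rho\sqrt t.\tag{4.1}$$

Choose $C$ such that $|F-\psi|\le Ct^{2\nu}$ on $X(t)$, and define

$$\widehat V(t):=\min_{x\in X(t)}F(x,t),\qquad\widehat S(t):=\big\{x\in X(t)\ \big|\ F(x,t)\le\widehat V(t)+2Ct^{2\nu}\big\}.$$

For small $t$ both have globally subanalytic graphs. Since $X(t)$ meets $S(t)$, we get $|\widehat V-V|\le Ct^{2\nu}$ and $S(t)\cap X(t)\subset\widehat S(t)$. Together with (2.2) this gives

$$F(x,t)=V(t)+O(t^{2\nu}),\qquad\operatorname{dist}(x;S(t))=O(t^\nu)\quad\text{uniformly in }x\in\widehat S(t).\tag{4.2}$$

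*Step 2: term-by-term construction.* Start with $a^0:=0$. Given a finite sum $a^p$, use (F1) to select an arc $x^p$ such that $x^p(t)$ is a point of $\widehat S(t)$ nearest to $a^p(t)$. Put $\beta_p:=\operatorname{ord}(x^p-a^p)$. If $\beta_p\ge\nu$, stop. Otherwise let $a^{p+1}$ be $a^p$ plus the leading term of $x^p-a^p$.

We have $\|x^0(t)\|\le R\sqrt t$ and $\|x^{p+1}-a^{p+1}\|\le\|x^p-a^{p+1}\|=o(t^{\beta_p})$. Hence $1/2\le\beta_0<\beta_1<\cdots$, and $\|a^p(t)\|\le\frac32R\sqrt t$ for small $t$.

A point of $S(t)$ nearest to $a^p(t)$ has norm at most $2\|a^p(t)\|+R\sqrt t$. It therefore lies in $X(t)$, and hence in $\widehat S(t)$. If $\beta_p<\nu$, this yields $\eta_p>0$ such that

$$\operatorname{dist}(a^p(t);S(t))\ge\|x^p(t)-a^p(t)\|\ge\eta_pt^{\beta_p}\quad\text{for small }t.\tag{4.3}$$

*Step 3: each $a^p$ is dyadic.* The characteristic exponents of $a^p$ are the first characteristic exponents of $x^p$. Any one of them has the form $\alpha=\beta_l<\nu$ with $l<p$, and the corresponding truncation is $a^l$. Let $\mu:=F(x^p,t)$. Since $\alpha\ge1/2$, relations (2.2) and (4.1)–(4.3) give

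$$F(a^l+t^\alpha y,t)\ge\mu+\sigma\max\{\eta_l-\|y\|,0\}^2\,t^{2\alpha}-o(t^{2\alpha})$$

uniformly for $y$ in bounded sets. Thus $\alpha$ is essential for $x^p$. By Theorem 3.2, the arc $a^p$ is dyadic of depth $g\le\min\{n,\dim\mathcal H\}$.

The same theorem shows that an exponent of $\mu$ which is an odd multiple of $2^{-j}$, $1\le j\le g$, exceeds $2\alpha_j\ge2-2^{1-j}$. Such an exponent is therefore at least $2-2^{-j}$. Consequently,

$$\text{every nonzero exponent of }\mu\text{ in }2^{-g}\mathbb Z\text{ belongs to }1+E.\tag{4.4}$$

*Step 4: proof of (i).* The exponents of all the arcs $a^p$ lie in $2^{-n}\mathbb Z\cap[0,\nu)$, so the construction stops at some $p$. For $a:=a^p$ we have $x^p-a=O(t^\nu)$, and (4.2) gives $\operatorname{dist}(a(t);S(t))=O(t^\nu)$.

By (4.1) and (4.2), Lemma 3.1 applies to $x^p$ with $G=2^{-g}\mathbb Z$ and $\alpha=\nu$. The exponents of $\mu$ meet only finitely many cosets of $G$, and so

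$$V=\mu+O(t^{2\nu})=[\mu]_G+O(t^{2\nu}).$$

The expansion of $V$ now follows from (4.4).

*Step 5: proof of (ii).* Here $x^p(t)\in S(t)$ and $\mu=V$ for every $p$. If the construction stops, then $x^p=a^p$ is the required arc. The exponents of $V=F(a^p,t)$ then lie in $2^{-g}\mathbb Z$, and (4.4) completes the proof.

Suppose that it does not stop. The depth of $a^p$ is eventually a constant $g$, and $\beta_p\to\infty$. Put $N:=2^g$ and $s:=t^{1/N}$. The arcs $a^p$ are the partial sums of a formal power series $\hat x(s)$ with $\hat x(0)=0$.

Since $V=F(a^p,t)+O(t^{\beta_p})$ for all $p$, the exponents of $V$ lie in $N^{-1}\mathbb Z$. By (4.4), $V$ has the asserted form. In particular, $V(s^N)$ is a convergent power series $W(s)$.

Consider the formal series $\hat r_i(s):=W(s)-f_i(\hat x(s),s^N)$. Below the order $t^{\beta_p}$ it agrees with $V-f_i(x^p,t)\ge0$, for every $p$. So either $\hat r_i=0$ or its leading coefficient is positive.

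Apply (F2) to the equations $f_i(x,s^N)=W(s)$ for those $i$ with $\hat r_i=0$. Choose a convergent solution $x$ that agrees with $\hat x$ beyond all its characteristic exponents and beyond the orders of all the nonzero $\hat r_i$. Then $x$ is dyadic of depth $g$, and $f_i(x,t)\le V(t)$ for all $i$ and all small $t\ge0$. This means that $x(t)\in S(t)$. $\triangle$

**Corollary 4.2 (normal forms of paths of unique minimizers).** *Let problem (2.1) have $\mathcal C^4$ data and uniform quadratic growth at $\bar x$, and let $S(t)=\{x(t)\}$ for small $t\ge0$. Then there are $g\le\min\{n,\dim\mathcal H\}$, linearly independent vectors $y_1,\dots,y_g$, and numbers $c_0,\dots,c_g$ such that*

$$x(t)=\bar x+\sum_{j=1}^gt^{1-2^{-j}}y_j+O(t),\qquad V(t)=V(0)+\sum_{j=0}^gc_jt^{2-2^{-j}}+O(t^2).$$

**Proof.** Combine Theorem 4.1(i) for $k=4$ with Lemma 2.4. $\triangle$

**Remark 4.3 (nonisolated minimizers).** If $S(t)$ is not a singleton, only the existence of a dyadic path can be claimed. Take $\psi=|x_1^2-x_2^2-t|$ and $\bar x=0$. Then (2.2) holds, because $\big(|x_1|-\sqrt{x_2^2+t}\,\big)^2\le\psi$. Yet $x_2(t)$ can be prescribed at will along a path of minimizers, as long as it is small.

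## 5 Realization of Dyadic Expansions and Sharpness of the Assumptions

Fix integers $g\ge1$ and $J\ge0$, and put $N:=2^g$. For $p=(x_1,\dots,x_g,z_1,\dots,z_J)$, with the conventions $x_0:=1$ and $z_0:=t$, define

$$h_j:=x_j^2-tx_{j-1}\quad(1\le j\le g),\qquad h_{g+i}:=x_gz_i-tz_{i-1}\quad(1\le i\le J).$$

Let $\psi(p,t)$ be the maximum of the polynomials

$$h_1,\dots,h_{g+J},\quad-(h_1+\dots+h_{g+J}),\quad-x_j\ \ (1\le j\le g),\quad-z_i,\ z_i-t\ \ (1\le i\le J).\tag{5.1}$$

Let $\bar p(t)$ have the components $\bar x_j=t^{1-2^{-j}}$ and $\bar z_i=t^{1+i/N}$. Then $\psi\ge0$ and $\psi(\bar p(t),t)=0$ for $t\in[0,1]$.

**Proposition 5.1 (a chain of square roots).** *There is $C>0$ such that*

$$\|p-\bar p(t)\|^2+t\|p-\bar p(t)\|\le C\psi(p,t)\quad\text{for all }\|p\|\le1,\ t\in[0,1].\tag{5.2}$$

**Proof.** All the numbers $|h_l(p,t)|$, as well as the distance from $p$ to the box $\{x_j\ge0,\ 0\le z_i\le t\}$, are bounded by a constant multiple of $\psi(p,t)$. The functions $h_l$ are Lipschitz continuous on bounded sets. After projecting onto the box, it thus suffices to bound the left-hand side of (5.2) by a multiple of $\varepsilon:=\max_l|h_l(p,t)|$ for $p$ in the box.

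Put $\varepsilon_j:=|x_j^2-\bar x_j^2|$ and $\varepsilon_0:=0$. Since $x_j\ge0$ and $\bar x_j\ge t$, both $|x_j-\bar x_j|^2$ and $t|x_j-\bar x_j|$ are at most $\varepsilon_j$. The identity

$$x_j^2-\bar x_j^2=h_j+t(x_{j-1}-\bar x_{j-1})$$

gives $\varepsilon_j\le\varepsilon+\varepsilon_{j-1}$, and hence $\varepsilon_j\le g\varepsilon$. Next,

$$\bar x_g(z_i-\bar z_i)=h_{g+i}-z_i(x_g-\bar x_g)+t(z_{i-1}-\bar z_{i-1}).$$

Since $0\le z_i\le t\le\bar x_g$, induction yields $t|z_i-\bar z_i|\le i(g+1)\varepsilon$. Finally, $|z_i-\bar z_i|^2\le t|z_i-\bar z_i|$. $\triangle$

For $J=0$ we obtain a problem in $\mathbb R^g$ with uniform quadratic growth whose unique minimizer is $(t^{1/2},t^{3/4},\dots,t^{1-2^{-g}})$. At the origin the multipliers of the functions $-x_j$ vanish, and $\Lambda$ is a $g$-dimensional simplex.

Adding $\|\zeta\|^2$, with new variables $\zeta$, to every function increases $n$. Repeating $h_1$ in the list increases $\dim\Lambda$. Hence the bound $g\le\min\{n,\dim\Lambda\}$ is attained for all positive values of $n$ and $\dim\Lambda$. By a linear change of variables, every system of linearly independent vectors occurs in Corollary 4.2. So, modulo $O(t)$ and affine coordinates, there are exactly $n+1$ possible paths in that corollary.

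For each small $t>0$, the minimizer in the example with $J=0$ has $g+1$ affinely independent active gradients with positive multipliers. It is therefore fully stable by [13, Theorem 6.2]. Only the endpoint of the path is degenerate.

**Theorem 5.2 (exact description of solution coordinates and optimal values).** *For the germ of a real function $\xi$ of small $t>0$, the following are equivalent:*

**(i)** *$\xi$ is a Puiseux series with exponents in $E$.*

**(ii)** *$\xi$ is a coordinate of the unique minimizer of some analytic problem (2.1), in some dimension, with uniform quadratic growth.*

**(iii)** *$V(t)=V(0)+t\xi(t)$ for some analytic problem (2.1), in some dimension, with uniform quadratic growth.*

**Proof.** Both (ii) and (iii) imply (i) by Theorem 4.1(ii) and Lemma 2.4.

Assume (i). Choose $g\ge1$ such that the exponents of $\xi$ lie in $2^{-g}\mathbb Z$, and take $\psi$ from (5.1) with $J=N-1$. Grouping the exponents $\beta\ge1$ modulo $\mathbb Z$, we can write

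$$\xi(t)=\sum_{j=0}^gc_j\bar x_j(t)+\sum_{i=0}^{N-1}\chi_i(t)\bar z_i(t)$$

with numbers $c_j$ and analytic functions $\chi_i$. Thus $\xi(t)=\ell(\bar p(t),t)$ for an analytic function $\ell$ that is affine in $p$. Let $L$ be a Lipschitz constant of $\ell(\cdot,t)$ for all small $t$.

To verify (ii), consider

$$\psi_1(p,\zeta,t):=\max\{\psi(p,t),\ \zeta-\ell(p,t),\ \ell(p,t)-\zeta\}.$$

This function is nonnegative and vanishes at $(\bar p(t),\xi(t))$. We have $\|p-\bar p(t)\|^2\le C\psi_1$ by (5.2), and also $|\zeta-\xi(t)|\le\psi_1+L\|p-\bar p(t)\|$. These estimates give uniqueness and uniform quadratic growth near $(0,\xi(0))$.

To verify (iii), put $\psi_2:=(LC+1)\psi+t\ell$. It equals $t\xi(t)$ at $\bar p(t)$, and (5.2) yields

$$\psi_2(p,t)-t\xi(t)\ge\psi(p,t)\ge C^{-1}\|p-\bar p(t)\|^2.\qquad\triangle$$

The next three examples test the assumptions of Theorem 4.1.

**Example 5.3 (the order two is critical).** Fix integers $N\ge2$ and $K\ge1$. For $z=(z_1,\dots,z_{N-1})$, with $z_0:=t^K$ and $z_N:=t^{K+1}$, let

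$$\psi(z,t):=\max_{1\le j<N}\max\big\{|z_j^2-z_{j-1}z_{j+1}|,\ z_j-t^K,\ t^{K+1}-z_j\big\}.$$

For $t\in(0,1]$ this function vanishes at $\bar z_j=t^{K+j/N}$. For $z$ in the box $[t^{K+1},t^K]^{N-1}$ put $\omega_j:=\log(z_j/\bar z_j)$, so that $\omega_0=\omega_N=0$. The mean value theorem gives

$$|z_j^2-z_{j-1}z_{j+1}|\ge t^{2K+2}|2\omega_j-\omega_{j-1}-\omega_{j+1}|,\qquad|z_j-\bar z_j|\le t^K|\omega_j|.$$

The second-difference matrix is invertible. Hence $\psi\ge c\,t^{K+2}\|z-\bar z\|_\infty$ on the box, where also $\|z-\bar z\|_\infty\le t^K$. Projecting onto the box as in Proposition 5.1, we find $c'>0$ such that

$$\psi(z,t)\ge c'\max\big\{t^{K+2}\|z-\bar z\|,\ \|z-\bar z\|^{2+2/K}\big\}\quad\text{for }\|z\|\le1,\ t\in(0,1].$$

Moreover, $\psi(z,0)\ge\|z\|_\infty$. Thus every denominator $N$ occurs under uniform growth of any order greater than two. This happens even though each single problem has a sharp minimizer, and so has quadratic growth.

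**Example 5.4 (the remainder is sharp).** For real $\kappa>k\ge2$, the function

$$\psi:=\max\big\{|x_1^2-t|,\ \big|x_2^2-|x_1|^\kappa\big|,\ -x_1,\ -x_2\big\}$$

is a maximum of $\mathcal C^k$ functions. Near the origin $\big||x_1|^\kappa-t^{\kappa/2}\big|\le|x_1^2-t|$. As in Proposition 5.1, uniform quadratic growth holds with $x(t)=(t^{1/2},t^{\kappa/4})$. Irrational values of $\kappa$ close to $k$ show that the exponent $k/4$ in Theorem 4.1(i) cannot be increased. They also show that Corollary 4.2 fails for $\mathcal C^3$ data.

**Example 5.5 (the maximum must be finite).** The function $\frac12x^2-x+\sqrt{x^2+t^2}$ is the largest eigenvalue of a symmetric $2\times2$ polynomial matrix. It is strongly convex in $x$, uniformly in $t$. Its minimizer tends to $0$ and solves $x=1-x/\sqrt{x^2+t^2}$. This forces $t/x\to0$, and then $x\sim(t^2/2)^{1/3}$. The exponent $2/3$ is well known in semidefinite programming; cf. [6, Example 4.54].

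## 6 Applications to Constrained Problems and Moving Sets

Let $\Theta=\{z\mid\langle c_i,z\rangle\le d_i,\ i=1,\dots,l\}$ be a polyhedral set, let $\Phi$ be smooth, and let $\bar z:=\Phi(\bar x,0)\in\Theta$. Define

$$\Gamma(t):=\{x\in\mathbb B_\gamma(\bar x)\mid\Phi(x,t)\in\Theta\},\qquad\omega(x,t):=\max\Big\{0,\ \max_i\big(\langle c_i,\Phi(x,t)\rangle-d_i\big)\Big\}.$$

By Hoffman's lemma, $\operatorname{dist}(\Phi(x,t);\Theta)$ is at most a constant multiple of $\omega(x,t)$. Consider also the convex cone

$$\Lambda^\infty:=N_\Theta(\bar z)\cap\ker\nabla_x\Phi(\bar x,0)^* .$$

The Robinson constraint qualification (RCQ) means that $\Lambda^\infty=\{0\}$. Our first application bounds the depth by the extent to which RCQ fails.

**Corollary 6.1 (moving sets with a square-root error bound).** *Let $\Phi$ be analytic, and suppose that for some $\kappa>0$*

$$\operatorname{dist}^2(x;\Gamma(t))\le\kappa\operatorname{dist}(\Phi(x,t);\Theta)\quad\text{for all }x\text{ near }\bar x\text{ and small }t\ge0 .$$

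*Then there is a dyadic arc $x$ of depth at most $\min\{n,\dim\Lambda^\infty\}$ with $x(0)=\bar x$ and $x(t)\in\Gamma(t)$ for small $t\ge0$.*

**Proof.** Problem (2.1) with $\psi=\omega$ has $V=0$, $S=\Gamma$, and uniform quadratic growth. Each of its multipliers $(p_0,\dots,p_l)$ gives a vector $\lambda:=\sum_{i\ge1}p_ic_i\in\Lambda^\infty$, and the corresponding matrix in (2.4) is $\nabla^2_{xx}\langle\lambda,\Phi\rangle(\bar x,0)$. Hence $\dim\mathcal H\le\dim\Lambda^\infty$, and Theorem 4.1(ii) applies. $\triangle$

Consider finally the constrained problem

$$\text{minimize }\ \varphi_0(x,t)\ \text{ subject to }\ x\in\Gamma(t),\tag{6.1}$$

and now denote by $S(t)$ and $V(t)$ its solution set and optimal value. Its set of Lagrange multipliers at $\bar x$ is

$$\Lambda_c:=\{\lambda\in N_\Theta(\bar z)\mid\nabla_x\varphi_0(\bar x,0)+\nabla_x\Phi(\bar x,0)^*\lambda=0\}.$$

**Corollary 6.2 (dyadic expansions in constrained optimization).** *Let $\bar x\in S(0)$, and let RCQ hold. Suppose that for some $\sigma>0$*

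$$\varphi_0(x,t)\ge V(t)+\sigma\operatorname{dist}^2(x;S(t))\quad\text{for all }x\in\Gamma(t)\text{ near }\bar x\text{ and small }t\ge0.$$

*Then assertions (i) and (ii) of Theorem 4.1 hold for problem (6.1) with $\mathcal C^k$ and analytic data $(\varphi_0,\Phi)$, respectively, and with $g\le\min\{n,\dim\Lambda_c\}$.*

**Proof.** Robinson's stability theorem [6, Theorem 2.87] and Hoffman's lemma provide $\kappa>0$ with the following property. For each $(x,t)$ near $(\bar x,0)$ there is $x'\in\Gamma(t)$ with $\|x-x'\|\le\kappa\omega(x,t)$.

Taking $x=\bar x$ gives feasible points that converge to $\bar x$ as $t\downarrow0$. Since $V$ is lower semicontinuous at $0$ by compactness, the growth condition implies that $\operatorname{dist}(\bar x;S(t))\to0$.

Let $L$ be a local Lipschitz constant of $\varphi_0$, and define the exact penalty function $\psi:=\varphi_0+(L+1)\kappa\omega$. For $x$ in a small ball $\mathbb B_{\gamma'}(\bar x)$ and small $t\ge0$ we have

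$$\psi(x,t)\ge\varphi_0(x',t)+\|x-x'\|\ge V(t)+\tfrac12\min\{\sigma,1\}\operatorname{dist}^2(x;S(t)).$$

Also, $\psi=V(t)$ on $S(t)$. So the minimax problem for $\psi$ on $\mathbb B_{\gamma'}(\bar x)$ has the value $V(t)$ and the solution set $S(t)\cap\mathbb B_{\gamma'}(\bar x)$. For $x$ near $\bar x$ and small $t$, the distance from $x$ to this set equals $\operatorname{dist}(x;S(t))$. Hence this problem has uniform quadratic growth.

Each of its multipliers $(p_0,\dots,p_l)$ gives the vector $(L+1)\kappa\sum_{i\ge1}p_ic_i\in\Lambda_c$ with the same Hessian of the Lagrangian. Thus $\dim\mathcal H\le\dim\Lambda_c$, and it remains to apply Theorem 4.1. $\triangle$

## References

[1] M. Artin, On the solutions of analytic equations, *Invent. Math.* **5** (1968), 277–291.

[2] K. E. Avrachenkov, J. A. Filar and P. G. Howlett, *Analytic Perturbation Theory and Its Applications*, SIAM, Philadelphia, 2013.

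[3] S. Basu and A. Mohammad-Nezhad, On the complexity of analyticity in semi-definite optimization, arXiv:2301.06257 (2023).

[4] S. Basu and A. Mohammad-Nezhad, On the convergence of critical points on real algebraic sets and applications to optimization, arXiv:2506.20565 (2025).

[5] M. Benko and R. T. Rockafellar, Variational sufficiency and solution stability in optimization, arXiv:2602.18796 (2026).

[6] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[7] L. van den Dries, A generalization of the Tarski–Seidenberg theorem, and some nondefinability results, *Bull. Amer. Math. Soc.* **15** (1986), 189–193.

[8] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* **84** (1996), 497–540.

[9] J. Gauvin and R. Janin, Directional behaviour of optimal solutions in nonlinear mathematical programming, *Math. Oper. Res.* **13** (1988), 629–649.

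[10] J. Kyparisis, Sensitivity analysis for nonlinear programs and variational inequalities with nonunique multipliers, *Math. Oper. Res.* **15** (1990), 286–298.

[11] A. B. Levy, R. A. Poliquin and R. T. Rockafellar, Stability of locally optimal solutions, *SIAM J. Optim.* **10** (2000), 580–604.

[12] B. S. Mordukhovich and T. T. A. Nghia, Full Lipschitzian and Hölderian stability in optimization with applications to mathematical programming and optimal control, *SIAM J. Optim.* **24** (2014), 1344–1381.

[13] B. S. Mordukhovich and M. E. Sarabi, Variational analysis and full stability of optimal solutions to constrained and minimax problems, *Nonlinear Anal.* **121** (2015), 36–53.

[14] D. Ralph and S. Dempe, Directional derivatives of the solution of a parametric nonlinear program, *Math. Program.* **70** (1995), 159–172.

[15] A. Shapiro, Perturbation theory of nonlinear programs when the set of optimal solutions is not a singleton, *Appl. Math. Optim.* **18** (1988), 215–229.

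[16] J. F. Sturm, Error bounds for linear matrix inequalities, *SIAM J. Optim.* **10** (2000), 1228–1248.

[17] C. T. C. Wall, *Singular Points of Plane Curves*, Cambridge University Press, Cambridge, 2004.

[18] T. Wang and J.-S. Pang, Global error bounds for convex quadratic inequality systems, *Optimization* **31** (1994), 1–12.

[19] *Second order directional derivative of optimal solution function in parametric programming problem*, preprint, Optimization Online (2025); https://optimization-online.org/?p=31185.
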